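# Converse Theorems for Bregman Strongly Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a reflexive Banach space and let $f$ be a Legendre function such that $f$ and $f^*$ are finite and bounded on bounded sets. We prove that the operators which are right (left) Bregman strongly nonexpansive with respect to a point are closed under composition if and only if the Bregman distance is asymptotically symmetric on the corresponding Bregman spheres about that point. For $f=\frac12\|\cdot\|^2$, this holds at all points exactly when $X$ is uniformly alternatively convex or smooth. If $X$ is not superreflexive, then for every such $f$ closure already fails for two Bregman projections. In such a space the weak convergence theorem for Picard iterates of fully right Bregman strongly nonexpansive operators also fails, for every admissible function and without any boundedness assumption. Thus the composition theorem and the convergence theorem each characterize superreflexivity. Closure under convex combinations does not. We also show that, for $f$ as above and $\dim X\ge2$, alternating left and right projections with a common fixed point always converge weakly only if $f$ is quadratic.

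2020 Mathematics Subject Classification: 46B10, 46B20, 47H05, 47H09, 47J26, 52A41.

*Key words and phrases.* Bregman distance, Bregman projection, Bregman strongly nonexpansive operator, Legendre function, Picard iteration, superreflexive Banach space.

## 1 Introduction

Strongly nonexpansive operators were introduced by Bruck and Reich [8]. They are useful because a product of such operators is again one, so that a cyclic algorithm can be treated as the iteration of a single operator. Reich [20] carried this idea over to Bregman distances. Martín-Márquez, Reich and Sabach [17] developed both a left and a right version in reflexive Banach spaces. They proved that each class is closed under composition, that the right class is closed under convex combinations, and that Picard iterates of right operators converge weakly.

These results, like the related ones in [18, 21, 24], assume that the generating function $f$ is totally convex on bounded sets, and often also uniformly Fréchet differentiable on them. The comparison of the two classes in [17, Section 6] raises the question of which hypotheses are best possible. It is known that the usual *hypotheses* can be met only in superreflexive spaces [6, 9]. This leaves open whether the *conclusions* hold in other reflexive spaces for a better choice of $f$.

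We show that they do not. Let $\mathcal F(X)$ be the class of Legendre functions $f$ such that $f$ and $f^*$ are finite and bounded on bounded sets.

- For $f\in\mathcal F(X)$, closure under composition is equivalent to an asymptotic symmetry of the Bregman distance (Theorem 3.2). For the squared norm, the left and the right conditions both reduce to a property which Kadets, Shvidkoy, Sirotkin and Werner [15] introduced in their study of the Daugavet equation (Corollary 3.3).
- If $X$ is not superreflexive and $f\in\mathcal F(X)$, then some product of two Bregman projections onto intersecting convex sets is not Bregman strongly nonexpansive (Theorem 4.2).
- If $X$ is not superreflexive, then the Picard theorem of [17] is false for *every* admissible function, even for continuous operators with a unique fixed point (Theorem 7.2).

Together these give the characterization of superreflexivity in Theorem 7.3. The proofs rest on James's descriptions of spaces which are not superreflexive [13, 14].

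The paper is arranged as follows. Section 2 fixes the notation, and Sections 3 and 4 deal with compositions. Section 5 shows that closure under convex combinations is strictly weaker, and that here the left and right theories differ. Section 6 shows that the two kinds of operators can be mixed only for quadratic functions. Section 7 treats Picard iteration. In Section 8 we note that algorithms built from resolvents nevertheless work in every separable reflexive space, after renorming. For convex combinations and for Picard iteration we do not obtain a necessary and sufficient condition on an individual function $f$.

## 2 Preliminaries

Throughout, $X\neq\{0\}$ is a real reflexive Banach space. A function $f:X\to(-\infty,+\infty]$ is *admissible* if it is convex and lower semicontinuous, $\operatorname{int}\operatorname{dom}f\ne\emptyset$, and $f$ is Gâteaux differentiable on this set. Its *Bregman distance* is
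$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
We write $D$ when the function is clear. We have
$$D(p,x)-D(p,y)=D(y,x)+\langle\nabla f(x)-\nabla f(y),y-p\rangle. \tag{1}$$
If $m=(1-\alpha)y+\alpha z$, then
$$(1-\alpha)D(y,m)+\alpha D(z,m)=(1-\alpha)f(y)+\alpha f(z)-f(m). \tag{2}$$

The class $\mathcal F(X)$ consists of the strictly convex, Gâteaux differentiable functions $f:X\to\mathbb R$ such that $f$ and $f^*$ are finite and bounded on bounded sets. Such an $f$ is supercoercive and Lipschitz on bounded sets, $f^*\in\mathcal F(X^*)$, and $\nabla f$ and $\nabla f^*$ are mutually inverse and bounded on bounded sets (see [2]). Also,
$$D_{f^*}(\nabla f(y),\nabla f(x))=D_f(x,y). \tag{3}$$
If $X$ is smooth and strictly convex, then $\frac12\|\cdot\|^2\in\mathcal F(X)$.

**Definition 2.1** (Bregman strong nonexpansivity, *cf.* [17])**.** Let $f$ be admissible, $K\subset\operatorname{int}\operatorname{dom}f$ and $p\in K$. An operator $T:K\to K$ is *R-BSNE with respect to $p$* if $D(Tx,p)\le D(x,p)$ on $K$ and, for bounded sequences in $K$,
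$$D(x_n,p)-D(Tx_n,p)\to0\quad\Longrightarrow\quad D(x_n,Tx_n)\to0 .$$
Exchanging the two arguments of $D$ everywhere defines *L-BSNE* operators.

An *asymptotic fixed point* of $T$ is the weak limit of a sequence with $\|x_n-Tx_n\|\to0$. The operator $T$ is *properly* R-BSNE (L-BSNE) if it has this property with respect to each of its fixed points. It is *fully* R-BSNE (L-BSNE) if, in addition, all its asymptotic fixed points are fixed.

For $f\in\mathcal F(X)$, let $\mathcal R_p(f)$ and $\mathcal L_p(f)$ be the sets of operators $X\to X$ which are R-BSNE and L-BSNE, respectively, with respect to $p$. By (3),
$$T\in\mathcal L_p(f)\iff \nabla f\circ T\circ\nabla f^*\in\mathcal R_{\nabla f(p)}(f^*). \tag{4}$$
Applying the definition to constant sequences shows that
$$\operatorname{Fix}(T_2T_1)=\operatorname{Fix}(T_1)\cap\operatorname{Fix}(T_2)\qquad (T_1,T_2\in\mathcal R_p(f)), \tag{5}$$
and likewise in $\mathcal L_p(f)$. Hence, if every $\mathcal R_p(f)$ is closed under composition, then a product of properly R-BSNE operators with a common fixed point is properly R-BSNE. The same holds on the left.

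The *left projection* $y=\overleftarrow P_Cx$ onto a nonempty, closed and convex set $C$ is the point of $C$ satisfying
$$\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0\qquad(z\in C). \tag{6}$$
It is fully L-BSNE, by (1) and the weak closedness of $C$. If $\nabla f(E)$ is nonempty, closed and convex, the *right projection* $y=\overrightarrow P_Ex$ is the point of $E$ satisfying
$$\langle\nabla f(z)-\nabla f(y),x-y\rangle\le0\qquad(z\in E). \tag{7}$$
It is conjugate to a left projection for $f^*$ and is therefore properly R-BSNE (see [3, 16]).

To *normalize at $p$* means to replace $f$ by $g(x)=D_f(p+x,p)$. This only translates the Bregman distance. We then have $g\ge g(0)=0$, $D(x,0)=g(x)$ and $D(0,x)=g^*(\nabla g(x))$.

Let $c>0$ and let $\mu$ be the Minkowski functional of $\{g\le c\}$. It is sublinear and Lipschitz. By convexity,
$$g\le c\mu\ \text{ where }\mu\le1,\qquad g\ge c\mu\ \text{ where }\mu>1 .$$
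In $\operatorname{int}\operatorname{dom}g$ we have $g(v)=c$ if and only if $\mu(v)=1$. At such a point $\langle\nabla g(v),v\rangle\ge c$, and
$$\nu_v:=\frac{\nabla g(v)}{\langle\nabla g(v),v\rangle}\quad\text{satisfies}\quad \nu_v\le\mu,\quad\langle\nu_v,v\rangle=1. \tag{8}$$
If $\{g\le c\}$ is bounded, then $\mu$ lies between two positive multiples of the norm.

The *defect* of a finite family is $\delta_\mu(x_1,\dots,x_k)=\sum\mu(x_i)-\mu(\sum x_i)\ge0$. Choosing a linear functional below $\mu$ which agrees with $\mu$ at $\sum x_i$, we see that
$$\delta_\mu(t_1x_1,\dots,t_kx_k)\le(\max_i t_i)\,\delta_\mu(x_1,\dots,x_k)\qquad(t_i\ge0). \tag{9}$$

We use the following classical results [11, 13, 14, 23]; see also [5, 19].

**Fact 2.2.** A superreflexive space has an equivalent norm which is uniformly convex and uniformly smooth. If a Banach space $Y$ is not superreflexive, then neither are $Y^*$, the renormings of $Y$, or its closed subspaces of finite codimension. In this case the following statements hold.

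(i) For all $k\ge2$ and $\eta>0$ there are unit vectors $x_1,\dots,x_k$ with
$$\|x_1+\dots+x_j-x_{j+1}-\dots-x_k\|>k-\eta\qquad(1\le j\le k).$$

(ii) There is $\varepsilon_0>0$ such that, for every $n$, the unit ball contains a dyadic martingale $M_0,\dots,M_n$ all of whose increments have norm at least $\varepsilon_0$.

We end this section with a simple source of operators.

**Lemma 2.3** (Interpolation)**.** *Let $g\in\mathcal F(X)$ be normalized at $0$. Let $u_k$ be distinct points, and suppose that $g(v_k)<g(u_k)$ and $D(u_k,v_k)\to0$. Put $Tu_k=v_k$, and $Tx=0$ elsewhere. Then $T\in\mathcal R_0(g)$ and $\operatorname{Fix}(T)=\{0\}$.*

*Proof.* Clearly $g(Tx)<g(x)$ for $x\neq0$, and $T0=0$. Suppose that $g(x_n)-g(Tx_n)\to0$. If $x_n$ is none of the $u_k$, this difference equals $D(x_n,Tx_n)$. Along the remaining terms $x_n=u_{k(n)}$ we have $k(n)\to\infty$, since each $g(u_k)-g(v_k)$ is positive. Hence $D(x_n,Tx_n)\to0$. □

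## 3 Composition of Bregman strongly nonexpansive operators

Let $f\in\mathcal F(X)$ and $p\in X$. Given bounded sequences $\{x_n\}$ and $\{y_n\}$, put
$$\ell_n(t)=y_n+t(x_n-y_n),\qquad h_n(t)=D(\ell_n(t),p). \tag{10}$$
The convex functions $h_n$ are uniformly bounded and uniformly Lipschitz on compact intervals. So a subsequence converges locally uniformly to a convex function $h$. Along it, $h_n'(t)\to h'(t)$ wherever $h$ is differentiable.

**Definition 3.1** (Corner)**.** We say that $f$ has a *corner about $p$* if some such limit $h$ is constant on $[0,1]$ and is not differentiable at $0$.

**Theorem 3.2** (Closure under composition)**.** *For $f\in\mathcal F(X)$ and $p\in X$, the following are equivalent.*

(a) *$\mathcal R_p(f)$ is closed under composition.*

(b) *For all bounded sequences with $D(x_n,p)-D(y_n,p)\to0$,*
$$D(x_n,y_n)\to0\quad\Longrightarrow\quad D(y_n,x_n)\to0. \tag{11}$$

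(c) *$f$ has no corner about $p$.*

*If* (a) *fails, it fails for two operators whose only fixed point is $p$. Similarly, $\mathcal L_p(f)$ is closed under composition if and only if* (11) *holds for all bounded sequences with $D(p,x_n)-D(p,y_n)\to0$.*

*Proof.* The last assertion follows from the others by (3) and (4). We normalize at $p$ and pass to subsequences when convenient.

*Step 1: (c) implies (b) and (a).* Suppose that $g(x_n)-g(y_n)\to0$ and $D(x_n,y_n)\to0$. Since $D(x_n,y_n)=h_n(1)-h_n(0)-h_n'(0)$, we get $h_n'(0)\to0$. Hence $h$ is constant on $[0,1]$. By (c), applied to $h(t)$ and to $h(1-t)$, the derivatives $h'(0)$ and $h'(1)$ exist and vanish. Therefore
$$D(y_n,x_n)=h_n(0)-h_n(1)+h_n'(1)\to0,$$
which is (b).

Suppose, in addition, that $\{z_n\}$ is bounded and $D(y_n,z_n)\to0$. The gradient inequality at $z_n$ reads
$$h_n(t)\ge h_n(0)-D(y_n,z_n)+t\langle\nabla g(z_n),x_n-y_n\rangle .$$
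So every cluster point of $\langle\nabla g(z_n),x_n-y_n\rangle$ is a subgradient of $h$ at $0$, and is thus zero. Consequently,
$$D(x_n,z_n)=D(y_n,z_n)+g(x_n)-g(y_n)-\langle\nabla g(z_n),x_n-y_n\rangle\to0. \tag{12}$$

Now let $T_1,T_2\in\mathcal R_0(g)$, let $\{x_n\}$ be bounded, and put $y_n=T_1x_n$ and $z_n=T_2y_n$. Then $g(z_n)\le g(y_n)\le g(x_n)$, so all three sequences are bounded. If $g(x_n)-g(z_n)\to0$, then all the assumptions leading to (12) hold. This proves (a).

For the rest of the proof let $h$ be a corner, equal to $c$ on $[0,1]$. There is $\varepsilon>0$ with $h(-s)\ge c+\varepsilon s$ for $s>0$. By convexity,
$$\limsup_n h_n'(-s)\le-\varepsilon\qquad(s>0). \tag{13}$$

*Step 2: (b) fails.* Choose $s_n\to0^+$ so slowly that $h_n'(-s_n)\le-\varepsilon/2$ for large $n$. Put $w_n=\ell_n(-s_n)$ and $m_n=\ell_n(1/2)$. Then $g(w_n)$ and $g(m_n)$ tend to $c$, and $D(w_n,m_n)\to0$ because $h_n'(1/2)\to0$. However, $\liminf D(m_n,w_n)\ge\varepsilon/4$.

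*Step 3: (a) fails.* There is a bounded sequence $\{e_n\}$ such that
$$\liminf_n g(\ell_n(t)+\tau e_n)>c\qquad(0\le t\le1,\ \tau>0). \tag{14}$$
If $c>0$, take $e_n=m_n$. The gradient inequality at $m_n$ bounds the lower limit from below by $c+\tau c$. If $c=0$, then $\ell_n(t)\rightharpoonup0$, because $g$ is weakly lower semicontinuous and vanishes only at $0$. So any constant $e_n=e\ne0$ will do.

For $0<\sigma<1/2$ consider
$$u=\ell_n(1)+\sigma e_n,\qquad v=\ell_n(\sigma)+\tau e_n,\qquad w=\ell_n(-s).$$
By (14) and the Lipschitz property of $g$, we can choose first $\tau\in(0,\sigma^2)$ and then $s\in(0,\tau)$ so that, for all large $n$,
$$\max\{c,g(w)\}<g(v)<g(u).$$
In the following estimates $n$ is large and the implied constants do not depend on $\sigma$.

The three values $g(u),g(v),g(w)$ are $c+O(\sigma)$. Since $\|v-w\|=O(\sigma)$, we have $D(v,w)=O(\sigma)$. The convex function $t\mapsto g(\ell_n(t)+\tau e_n)$ equals $c+O(\tau)$ on $[0,1]$. Its derivative at $\sigma$ is therefore $O(\tau/\sigma)$, which gives $D(u,v)=O(\sigma)$. Finally, (13) gives $D(u,w)\ge\varepsilon-O(\sigma)$.

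Letting $\sigma\to0$ fast enough, we obtain bounded triples $(u_k,v_k,w_k)$ with $g(u_{k+1})<g(v_k)$. In particular, the $u_k$ are distinct, and so are the $v_k$. Lemma 2.3 provides $T_1,T_2\in\mathcal R_0(g)$ with $T_1u_k=v_k$ and $T_2v_k=w_k$. Then $g(u_k)-g(T_2T_1u_k)\to0$, while $\liminf D(u_k,T_2T_1u_k)\ge\varepsilon$. □

Following [15], $X$ is *uniformly alternatively convex or smooth* (uacs) if, for unit vectors $x_n,y_n\in X$ and $\xi_n\in X^*$,
$$\|x_n+y_n\|\to2,\quad\langle\xi_n,y_n\rangle\to1\qquad\Longrightarrow\qquad\langle\xi_n,x_n\rangle\to1 .$$
See [12] for more on this property.

**Corollary 3.3** (The squared norm)**.** *Let $X$ be smooth and strictly convex and let $f=\frac12\|\cdot\|^2$. The following are equivalent.*

(a) *Every $\mathcal R_p(f)$ is closed under composition.*

(b) *Every $\mathcal L_p(f)$ is closed under composition.*

(c) *Implication* (11) *holds for all bounded sequences.*

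(d) *$X$ is uacs.*

*Proof.* Suppose that $X$ is not uacs, with $\langle\xi_n,x_n\rangle\le1-\varepsilon$. Then a limit $N(t)$ of $\|\ell_n(t)\|$ equals $1$ on $[0,1]$ and satisfies $N(-s)\ge1+\varepsilon s$. So $f$ has a corner about $0$.

Conversely, a corner about any point has the form $h=\frac12N^2+{}$an affine function. On $[0,1]$ the function $N$ is convex and $N^2$ is affine, so $N$ is constant there. This constant is not zero, since otherwise $N\equiv0$, and we may take it to be $1$. The function $N$ is not differentiable at $0$. If $s_n\to0^+$ slowly, norming functionals $\xi_n$ of $\ell_n(-s_n)$ satisfy $\langle\xi_n,y_n\rangle\to1$ and $\limsup\langle\xi_n,x_n-y_n\rangle<0$. So $X$ is not uacs.

Thus (a) and (d) are both equivalent to Theorem 3.2(b) at $p=0$. That condition is (c), because $D(x,y)\ge\frac12(\|x\|-\|y\|)^2$. By (3), condition (c) holds for $f$ if and only if it holds for $f^*$. With (4), this gives the equivalence with (b). □

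**Remark 3.4.** Implication (11) holds for all bounded sequences if $f\in\mathcal F(X)$ is totally convex on bounded sets, since then $\|x_n-y_n\|\to0$. It also holds if $f$ is uniformly Fréchet differentiable on bounded sets, since then every limit $h$ is differentiable. So either assumption alone suffices, on both sides. The implication also passes to sums $f_1(x_1)+f_2(x_2)$, which need have neither property. ◊

## 4 Composition of two Bregman projections

Outside superreflexive spaces, the operators of Lemma 2.3 can be replaced by projections.

**Lemma 4.1** (Two steps around a corner)**.** *Let $Y$ be a Banach space which is not superreflexive. Let $g:Y\to\mathbb R$ be convex, Gâteaux differentiable and bounded on bounded sets, with bounded sublevel sets and $g\ge g(0)=0$. For every $\delta>0$ there are $u,v,w\in Y$ such that*
$$g(u)=1+2\delta,\qquad g(v)=1+\delta,\qquad g(w)=1,$$
$$\langle\nabla g(v),u-v\rangle>0,\qquad\langle\nabla g(w),v-w\rangle>0,\qquad\langle\nabla g(w),u\rangle\le0 .$$

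*Proof.* Let $\mu_1,\mu_2,\mu_3$ be the Minkowski functionals of the sublevel sets at the levels $1+2\delta$, $1+\delta$ and $1$. Let $\Lambda$ bound $\langle\nabla g(x),x\rangle$ on the largest of these sets. If $g(u)=1+2\delta$ and $g(tu)=1+\delta$ with $0<t<1$, then $\delta\le(1-t)\Lambda$. The same holds one level lower. Hence any points $u,v$ at the stated levels satisfy
$$\mu_2(u)\ge1+\delta/\Lambda,\qquad\mu_3(v)\ge1+\delta/\Lambda. \tag{15}$$

Consider the equivalent norm $N(x)=\sum_{i=1}^3(\mu_i(x)+\mu_i(-x))$. Given $\theta\in(0,1)$, Fact 2.2(i) yields $a,b$ with $N(a)=N(b)=1$ and $\delta_N(a,\pm b)<\theta^2$. Defects are nonnegative and additive in the functional, so
$$\delta_{\mu_2}(a,b)<\theta^2,\qquad\delta_{\mu_3}(a,-b)<\theta^2 .$$
The numbers $\mu_i(\pm a)$ and $\mu_i(\pm b)$ lie in an interval $[m,1]$, with $m>0$ independent of $\theta$. For small $\theta$ put
$$u=\frac b{\mu_1(b)},\qquad v=\frac{a+\theta b}{\mu_2(a+\theta b)},\qquad w=\frac{a-\theta b}{\mu_3(a-\theta b)} .$$
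By (8) and (9),
$$\big(\mu_2(a)-\langle\nu_v,a\rangle\big)+\theta\big(\mu_2(b)-\langle\nu_v,b\rangle\big)=\delta_{\mu_2}(a,\theta b)<\theta^2,$$
and both brackets are nonnegative. Thus $\langle\nu_v,b\rangle\ge\mu_2(b)-\theta$. In the same way,
$$\langle\nu_w,a\rangle\ge\mu_3(a)-\theta^2,\qquad\langle\nu_w,-b\rangle\ge\mu_3(-b)-\theta>0 .$$
Hence $\langle\nu_w,u\rangle<0$, while $\langle\nu_v,u\rangle\ge\mu_2(u)-O(\theta)$ and $\langle\nu_w,v\rangle\ge\mu_3(v)-O(\theta)$. By (15), the last two numbers exceed $1$ when $\theta$ is small. In view of (8), this is the assertion. □

**Theorem 4.2** (Failure for two projections)**.** *Suppose that $X$ is not superreflexive. For every $f\in\mathcal F(X)$ and $p\in X$ there are bounded, closed and convex sets $C_1,C_2$ containing $p$ such that $\overleftarrow P_{C_2}\overleftarrow P_{C_1}\notin\mathcal L_p(f)$. Likewise, there are two right projections fixing $p$ whose product is not in $\mathcal R_p(f)$.*

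*Proof.* By (4), it suffices to treat left projections. Assume that $f$ is normalized at $p=0$, so that $f^*\ge f^*(0)=0$.

Consider the pairs $i=(F,\delta)$, where $F\subset X$ is a finite dimensional subspace and $0<\delta\le1$. We direct them by enlarging $F$ and decreasing $\delta$. Apply Lemma 4.1 to the restriction of $f^*$ to $F^\perp$. This gives $u_i,v_i,w_i\in F^\perp$. Let $x_i,y_i,z_i$ be their images under $\nabla f^*$. These nets are bounded, and
$$\langle u_i-v_i,y_i\rangle>0,\qquad\langle v_i-w_i,z_i\rangle>0,\qquad\langle u_i,z_i\rangle\le0. \tag{16}$$
Along a subnet, $y_i\rightharpoonup\bar y$ and $z_i\rightharpoonup\bar z$.

We select indices $(F_k,\delta_k)$ from this subnet recursively, and label the corresponding points by $k$. We require that $\delta_k\le1/k$, that $F_k$ contain $\bar y$, $\bar z$ and all $y_j,z_j$ with $j<k$, and that
$$\langle u_j-v_j,y_k-y_j\rangle\le0,\qquad\langle v_j-w_j,z_k-z_j\rangle\le0 \tag{17}$$
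for $j<k$. This is possible by (16), because $u_j,v_j,w_j$ vanish at $\bar y$ and $\bar z$. Inequalities (17) also hold for $j>k$, since then $u_j,v_j,w_j$ vanish at $y_k$ and $z_k$.

Let $C_1$ be the closed convex hull of $0$ and all the $y_k$, and $C_2$ that of $0$ and all the $z_k$. By (6), (16) and (17), we have $\overleftarrow P_{C_1}x_j=y_j$ and $\overleftarrow P_{C_2}y_j=z_j$. Now
$$D(0,x_j)-D(0,z_j)=f^*(u_j)-f^*(w_j)=2\delta_j\to0,$$
whereas $D(z_j,x_j)=f(z_j)+f^*(u_j)-\langle u_j,z_j\rangle\ge1$. □

## 5 Convex combinations of right Bregman strongly nonexpansive operators

Let $f\in\mathcal F(X)$ and normalize at $p$. Let $T_1,T_2\in\mathcal R_0(g)$, let $0<\alpha<1$, and let $\{x_n\}$ be bounded. Put $y_n=T_1x_n$, $z_n=T_2x_n$ and $m_n=(1-\alpha)y_n+\alpha z_n$, and suppose that $g(x_n)-g(m_n)\to0$. By convexity, $g(x_n)-g(y_n)$ and $g(x_n)-g(z_n)$ also tend to zero. Hence
$$D(x_n,y_n)\to0,\qquad D(x_n,z_n)\to0,\qquad(1-\alpha)g(y_n)+\alpha g(z_n)-g(m_n)\to0. \tag{18}$$
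The class is convex precisely when $D(x_n,m_n)\to0$ in this situation.

**Theorem 5.1** (Closure under convex combinations)**.** *Let $f\in\mathcal F(X)$ and $p\in X$.*

(i) *If $\mathcal R_p(f)$ is closed under composition, then it is convex.*

(ii) *If $\mathcal R_p(f)$ is convex, then $X$ does not contain the spaces $\ell_\infty^k$ uniformly. Moreover, $X$ is either superreflexive or contains the spaces $\ell_1^k$ uniformly.*

*Proof.* (i) By (2) and (18), $D(y_n,m_n)\to0$. By Theorem 3.2 there is no corner about $p$, so (12) applies with $m_n$ in place of $z_n$.

(ii) Let $\mu$ be the Minkowski functional of $\{g\le1\}$. We first prove a qualitative form of Hlawka's inequality: for bounded sequences,
$$\delta_\mu(x_n,y_n)+\delta_\mu(x_n,z_n)+\delta_\mu(y_n,z_n)\to0\quad\Longrightarrow\quad\delta_\mu(x_n,y_n,z_n)\to0. \tag{19}$$
This is clear along a subsequence on which one of the three vectors tends to zero. So, by (9), we may assume that $\mu=1$ at all three points. Then $g\to1$ uniformly on the sides of the triangle they span.

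Choose $\sigma_n\to0^+$ slowly, and put $y_n'=y_n+\sigma_n(x_n-y_n)$ and $z_n'=z_n+\sigma_n(x_n-z_n)$. The derivatives of $g$ at these points along their respective sides tend to zero. Let $u_n$ be the positive multiple of $x_n$ with $g(u_n)=1+1/n$. Then $\|u_n-x_n\|\to0$, so $D(u_n,y_n')\to0$ and $D(u_n,z_n')\to0$.

By Lemma 2.3 there are $T_1,T_2\in\mathcal R_0(g)$ with $T_1u_n=y_n'$ and $T_2u_n=z_n'$. Their average sends $u_n$ to $m_n=(y_n'+z_n')/2$, and $g(m_n)\to1$. By hypothesis $D(u_n,m_n)\to0$, that is, $\langle\nabla g(m_n),u_n-m_n\rangle\to0$. Hence $\liminf g((u_n+2m_n)/3)\ge1$. It follows that $g$, and therefore $\mu$, tends to $1$ at $(x_n+y_n+z_n)/3$. This proves (19).

The equivalent norm $N(x)=\mu(x)+\mu(-x)$ also satisfies (19). If $X$ contained the $\ell_\infty^k$ uniformly, then by James's blocking argument [13] the space $(X,N)$ would contain $\ell_\infty^3$ almost isometrically. The vectors $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ would then contradict (19).

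Replacing two vectors by their sum and using induction, we extend (19) to any fixed number $k$ of sequences. If $X$ is not superreflexive, take the vectors of Fact 2.2(i) for the norm $N$, with $\eta\to0$. By (9), all the defects $\delta_N(\pm x_i,\pm x_j)$ with $i\ne j$ tend to zero. Hence $N(\sum\pm x_i)\to k$ for every choice of signs. So these vectors span almost isometric copies of $\ell_1^k$. □

The second alternative in (ii) does occur. By (4), the left counterpart of a convex combination is the block operator $\nabla f^*\circ\sum w_i\nabla f\circ T_i$ (see [17]).

**Proposition 5.2** (Left and right differ)**.** *Let $X$ be the $\ell_2$-sum of the spaces $\ell^k_{1+1/k}$, $k\ge1$. Then $X$ is reflexive but not superreflexive, and $\mathcal R_p(\frac12\|\cdot\|^2)$ is convex for every $p$. On the other hand, $\mathcal L_p(f)$ is not closed under block operators for any $f\in\mathcal F(X)$ and any $p$.*

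*Proof.* The space $X$ is reflexive, smooth and strictly convex. It contains the $\ell_1^k$ uniformly, and $X^*$ contains the $\ell_\infty^k$ uniformly. So $X$ is not superreflexive, and the last assertion follows from Theorem 5.1(ii) applied to $f^*$.

Consider one summand $\ell_q^k$, where $1<q\le2$. Write $\varphi=\frac12\|\cdot\|^2=\Phi\circ\rho$, with $\rho=\|\cdot\|^q$ and $\Phi(s)=\frac12s^{2/q}$. We claim that, for $m\in[y,z]$ and an absolute constant $C$,
$$D_\varphi(x,m)\le C\big[D_\varphi(x,y)+D_\varphi(x,z)+(\|x\|-\|m\|)^2\big]. \tag{20}$$
The case $x=0$ is trivial, so let $\|x\|=1$.

On the real line, a Bregman distance increases as its second argument moves away from the first. Summing over the coordinates gives $D_\rho(x,m)\le D_\rho(x,y)+D_\rho(x,z)$. Also,
$$D_\varphi(x,y)=D_\Phi(\rho(x),\rho(y))+\Phi'(\rho(y))D_\rho(x,y).$$
On $[1/4,4]$, the function $\Phi'$ lies between positive absolute constants and $\Phi''$ is bounded by an absolute constant. This proves (20) when $\|y\|,\|z\|,\|m\|\in[1/2,2]$. Otherwise the bracket in (20) is at least $1/8$, while $D_\varphi(x,m)\le4+(1-\|m\|)^2$. So the claim holds.

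Now let $f=\frac12\|\cdot\|^2$ on $X$, let $m=(1-\alpha)y+\alpha z$, and denote components by superscripts. Put $a^k=(1-\alpha)\|y^k\|+\alpha\|z^k\|\ge\|m^k\|$. Then
$$\sum_k(\|x^k\|-a^k)^2\le2D_f(x,y)+2D_f(x,z),$$
$$\sum_k(a^k-\|m^k\|)^2\le2\big[(1-\alpha)f(y)+\alpha f(z)-f(m)\big].$$
The last bracket is unchanged if an affine function is added to $f$. Summing (20) over $k$, we conclude that (18) implies $D(x_n,m_n)\to0$. □

## 6 Mixing L-BSNE and R-BSNE operators

Alternating a left and a right projection is the pattern of Amari's *em* algorithm [1]. Convergence theorems are available when $D_f$ is jointly convex and both sets are convex [4]. We ask instead whether the projections (6) and (7), each strongly nonexpansive on its own side, can be combined.

**Theorem 6.1** (Mixed products)**.** *Let $\dim X\ge2$ and $f\in\mathcal F(X)$. The following are equivalent.*

(a) *$D_f(x,y)=\frac12|x-y|^2$ for an equivalent Hilbert norm $|\cdot|$.*

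(b) *$\mathcal L_p(f)=\mathcal R_p(f)$ for every $p$.*

(c) *$\operatorname{Fix}(T_2T_1)=\operatorname{Fix}(T_1)\cap\operatorname{Fix}(T_2)$ for all $p$, all $T_1\in\mathcal L_p(f)$ and all $T_2\in\mathcal R_p(f)$.*

(d) *Whenever $C$ and $\nabla f(E)$ are closed half-spaces and $C\cap E\ne\emptyset$, every sequence obtained by applying $\overleftarrow P_C$ and $\overrightarrow P_E$ alternately converges weakly.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by (5). Bregman's theorem [7] shows that (a) implies (d).

Suppose that there are points $x\ne y$ and $z$ with
$$\langle\nabla f(y)-\nabla f(x),z-x\rangle\le0,\qquad\langle\nabla f(z)-\nabla f(y),x-y\rangle\le0. \tag{21}$$
Let $C$ and $E$ be the sets of all $z$ satisfying the first and the second inequality, respectively. They intersect. By (6) and (7), $\overleftarrow P_Cy=x$ and $\overrightarrow P_Ex=y$. So both (c) and (d) fail. It remains to prove (a) when (21) has no solution with $x\ne y$.

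Restrict $f$ to an affine plane, identified with $\mathbb R^2$. The gradient $G$ of the restriction is a homeomorphism of $\mathbb R^2$. Let $H$ be a closed half-plane with outer normal $\nu$, let $x\in\partial H$, and put $y_t=G^{-1}(G(x)+t\nu)$ for $t>0$. The first inequality of (21) holds for $y=y_t$ and every $z\in H$. Hence
$$\langle G(z)-G(y_t),x-y_t\rangle>0\qquad(z\in H).$$
Divide by $\|x-y_t\|$ and let $t\to0$ along a suitable sequence. We obtain a line supporting $G(H)$ at $G(x)$.

The closed set $G(H)$ has interior points and a supporting line at each boundary point, so it is convex. The same holds for the opposite half-plane. These two convex sets cover $\mathbb R^2$ and have disjoint interiors, so they are half-planes. Thus $G$ maps lines onto lines. By the fundamental theorem of affine geometry, $G$ is affine.

Since the plane was arbitrary, each function $\langle\nabla f(\cdot),e\rangle$ is affine on every line. Hence $f$ is the sum of a continuous quadratic form and an affine function. By supercoercivity, the form is bounded below by a positive multiple of $\|\cdot\|^2$. This is (a). □

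## 7 Picard iteration for R-BSNE operators

A convex function is almost affine along a typical step of a long bounded martingale. This idea goes back to the renorming theorems of Enflo and Pisier (see [11, 19]). We need such steps all along an infinite, slowly moving path. We obtain them by choosing the vertices of the path independently at random.

**Lemma 7.1** (A path of almost flat points)**.** *Let $Z$ be a Banach space which is not superreflexive, and let $\psi:Z\to\mathbb R$ be convex and Lipschitz. There are $\varepsilon>0$ and sequences with $\|b_m\|\le5$ and $\varepsilon\le\|d_m\|\le1$ such that:*

(i) *$\|b_{m+1}-b_m\|\to0$;*

(ii) *$\psi(b_m+d_m)+\psi(b_m-d_m)-2\psi(b_m)\to0$;*

(iii) *$\{b_m\}$ does not converge weakly;*

(iv) *the sequence $b_0,\ b_0+d_0/2,\ b_1,\ b_1+d_1/2,\dots$ has no norm convergent subsequence.*

*Proof.* For $k\ge1$ take a martingale from Fact 2.2(ii) of length $k^3$, and an independent time $J$ uniformly distributed on $\{1,\dots,k^3\}$. Put $a_k=M_{J-1}$ and $\Delta_k=M_J-M_{J-1}$. We make these choices independently for different $k$. For every convex $L$-Lipschitz function $\chi$, telescoping gives
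$$\mathbb E\big[\chi(a_k+\Delta_k)+\chi(a_k-\Delta_k)-2\chi(a_k)\big]=\frac2{k^3}\,\mathbb E\big[\chi(M_{k^3})-\chi(M_0)\big]\le\frac{4L}{k^3}. \tag{22}$$

Next we choose nonrandom unit vectors $e_0,e_1,\dots$. The first is arbitrary. For $k\ge1$, let $F_k$ be the finite dimensional span of $e_0,\dots,e_{k-1}$ and of all values of the first $k+1$ martingales. Choose $e_k$ at distance $1$ from $F_k$. Put
$$v_k=3(-1)^ke_0+e_k+a_k .$$
*Stage $k$* consists of the $k$ pairs $(b,d)$ given, for $s=0,1/k,\dots,(k-1)/k$, by
$$b=(1-s)v_k+sv_{k+1},\qquad d=\begin{cases}(1-s)\Delta_k,&s\le1/2,\\ s\Delta_{k+1},&s>1/2.\end{cases}$$
List all these pairs in order as $(b_m,d_m)$. The norm bounds hold with $\varepsilon=\varepsilon_0/2$, and (i) is clear. A norming functional of $e_0$ is alternately at most $-1$ and at least $1$ at the points $v_k$. This gives (iii).

Let $L$ be a Lipschitz constant of $\psi$. For a pair of stage $k$ with $s\le1/2$, condition on $a_{k+1}$. Then $\psi(b)$ is a convex $L$-Lipschitz function of $a_k$, and (22) applies. For $s>1/2$, condition on $a_k$ instead. So the nonnegative expressions in (ii) have total expectation at most $\sum_k4L/k^2<\infty$. We fix an outcome for which their sum is finite.

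Finally, at stage $k$ both $b$ and $b+d/2$ lie in $(1-s)e_k+se_{k+1}+F_k$. Their distance from $F_k$ is at least $\max\{s,1-2s\}\ge1/3$. All points of the stages up to $k-2$ belong to $F_k$. Since each stage is finite, (iv) follows. □

**Theorem 7.2** (Divergent Picard iterates)**.** *Suppose that $X$ is not superreflexive. Let $f$ be any admissible function and let $p\in\operatorname{int}\operatorname{dom}f$. There are a bounded, closed and convex set $K\subset\operatorname{int}\operatorname{dom}f$, a continuous, fully R-BSNE operator $T:K\to K$ with $\operatorname{Fix}(T)=\{p\}$, and a point $x\in K$ such that:*

(i) *$\inf_n\|T^{n+1}x-T^nx\|>0$;*

(ii) *$\{T^nx\}$ does not converge weakly, and $p$ is not one of its weak cluster points.*

*Proof.* Normalize at $p$. If $g$ vanishes on $\operatorname{int}\operatorname{dom}g$, then $D=0$ there, and $T=-I$ on a small ball will do. So assume that $g(y)=c>0$ for some $y\in\operatorname{int}\operatorname{dom}g$.

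The function $g$ is locally Lipschitz on $\operatorname{int}\operatorname{dom}g$, and the segment $[0,y]$ is compact. Hence, for some $r>0$, the function $g$ is finite and $\nabla g$ is bounded on the open $r$-neighborhood of $[0,y]$. Let $K$ be the closed $r/2$-neighborhood of this segment.

Let $\mu$ be the Minkowski functional of $\{g\le c\}$ and put $\pi(w)=w/\mu(w)$. Since $\mu(y)=1$, there is $\rho>0$ such that $\|w-y\|\le6\rho$ implies $\mu(w)\in[1/2,2]$ and $\|\pi(w)-y\|<r/4$. For such $w$ we have $g(\pi(w))=c$.

*Step 1: the orbit.* Choose $\varphi\in X^*$ with $\langle\varphi,y\rangle=1$. Apply Lemma 7.1 to $Z=\ker\varphi$ and $\psi(z)=\mu(y+\rho z)$. Put
$$w_{2m}=y+\rho b_m,\qquad w_{2m+1}=y+\rho(b_m+d_m/2).$$
From now on we consider only large $n$. Since $g(t\pi(w_n))\ge tc$ for $t\ge1$, there is $t_n\in(1,1+2^{-n}]$ such that $x_n=t_n\pi(w_n)$ lies in $K$ and
$$g(x_n)=c(1+2^{-n}).$$
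We have $\langle\varphi,x_n\rangle\in[1/2,4]$ and $w_n=x_n/\langle\varphi,x_n\rangle$. By Lemma 7.1(iii) and (iv), $\{x_n\}$ does not converge weakly and has no norm convergent subsequence. Also, $0$ is not one of its weak cluster points.

The distances $\|w_n-w_{n+1}\|$ are bounded away from zero. If $\|w_n-tw_{n+1}\|=\eta$, then $|1-t|\le\|\varphi\|\eta$, and so $\|w_n-w_{n+1}\|\le\eta(1+\|\varphi\|\,\|w_{n+1}\|)$. Hence there is $\kappa>0$ with
$$\operatorname{dist}(x_n,\mathbb Rx_{n+1})\ge\kappa. \tag{23}$$

*Step 2: the steps are short in the Bregman distance.* We claim that, for $x',x''\in K$,
$$D(x',x'')\to0\quad\text{whenever}\quad n\to\infty,\quad\|x'-x_n\|\to0,\quad\|x''-x_{n+1}\|\to0. \tag{24}$$
Let $n\in\{2m,2m+1\}$, and put $A=y+\rho(b_m-d_m)$ and $B=y+\rho(b_m+d_m)$. By Lemma 7.1(ii), $\delta_\mu(A,B)\to0$. By (9), $\mu\to1$ uniformly on the segment $[\pi(A),\pi(B)]$.

By Lemma 7.1(i), each of $w_n$ and $w_{n+1}$ is within $o(1)$ of a point $(1-\lambda)A+\lambda B$ with $\lambda\in\{1/2,3/4\}$. The ray through this point meets the segment at $(1-\tau)\pi(A)+\tau\pi(B)$, where
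$$\tau=\frac{\lambda\mu(B)}{(1-\lambda)\mu(A)+\lambda\mu(B)}\in\Big[\frac15,\frac{12}{13}\Big].$$
Thus $x'$ and $x''$ are within $o(1)$ of points of the segment with parameters in this interval. Moreover, $g(x')$ and $g(x'')$ tend to $c=g(\pi(A))=g(\pi(B))$. The gradient inequality at $x''$ gives
$$\langle\nabla g(x''),\pi(A)-x''\rangle\le o(1),\qquad\langle\nabla g(x''),\pi(B)-x''\rangle\le o(1).$$
Since $\nabla g$ is bounded on $K$, these inequalities imply that $\langle\nabla g(x''),\pi(B)-\pi(A)\rangle\to0$. Hence $\langle\nabla g(x''),x'-x''\rangle\to0$, and (24) follows.

*Step 3: the operator.* The points $x_n$ are distinct and do not accumulate. Choose pairwise disjoint closed balls $B_n$ with centers $x_n$ and radii $r_n<\kappa/2$, $r_n\to0$, so small that
$$g\ge\tfrac12\big(g(x_n)+g(x_{n+1})\big)\quad\text{on }B_n .$$
For $x\in K\cap B_n$ put
$$Tx=\theta x_{n+1},\qquad\text{where }\theta=1-\|x-x_n\|/r_n,$$
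and put $Tx=0$ elsewhere in $K$. The balls form a locally finite family, so $T:K\to K$ is continuous. Also, $Tx_n=x_{n+1}$.

Outside the balls, $g(x)-g(Tx)=g(x)=D(x,Tx)$. On $B_n$,
$$g(x)-g(Tx)\ge\tfrac12\big(g(x_n)-g(x_{n+1})\big)+(1-\theta)c>0 .$$
If this difference tends to zero along a sequence of points in the balls, then $n\to\infty$ and $\theta\to1$. By (24), $D(x,Tx)\to0$ along that sequence. Thus $T$ is R-BSNE with respect to $0$.

By (23), $\|x-Tx\|\ge\kappa/2$ on the balls, and none of them contains $0$. Elsewhere $x-Tx=x$. So $0$ is the only fixed point and the only asymptotic fixed point. The properties of the orbit were established in Step 1. □

We can now state our main result.

**Theorem 7.3** (Characterization of superreflexivity)**.** *For a reflexive Banach space $X$, the following are equivalent.*

(a) *$X$ is superreflexive.*

(b) *For some $f\in\mathcal F(X)$, every product of two properly R-BSNE operators on $X$ with a common fixed point is properly R-BSNE.*

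(c) *The same holds with L-BSNE in place of R-BSNE.*

(d) *For some $f\in\mathcal F(X)$, every product of two left projections onto intersecting closed and convex sets is properly L-BSNE.*

(e) *For some admissible $f$, the Picard iterates of every continuous, fully R-BSNE self-mapping with a fixed point, defined on a closed and convex subset of $\operatorname{int}\operatorname{dom}f$, converge weakly.*

*Proof.* Assume (a), and let $f$ be half the square of an equivalent uniformly convex and uniformly smooth norm. Then (b), (c) and (d) follow from Corollary 3.3 and (5), and (e) follows from [17, Corollary 7.6]. If (a) fails, then Theorem 4.2 excludes (b), (c) and (d), and Theorem 7.2 excludes (e). □

## 8 Applications

Theorem 7.3 shows that, outside superreflexive spaces, cyclic algorithms cannot be analyzed through the class of BSNE operators. We conclude by observing that the two problems treated in [17, Section 8] can still be solved in separable spaces.

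Every separable reflexive space has an equivalent locally uniformly rotund norm such that both it and its dual norm are weakly uniformly rotund (see [10, Sections II.6 and II.7]). The latter property means that, for unit vectors, $\|x_n+y_n\|\to2$ implies $x_n-y_n\rightharpoonup0$. Fix such a norm, and put $f=\frac12\|\cdot\|^2$ and $J=\nabla f$.

Suppose that $D(y_n,x_n)\to0$ for bounded sequences. Then $\|x_n\|-\|y_n\|\to0$ and $\langle Jx_n,y_n\rangle-\|x_n\|^2\to0$. Evaluating $Jx_n$ at $x_n+y_n$, and $Jx_n+Jy_n$ at $y_n$, we obtain
$$x_n-y_n\rightharpoonup0,\qquad Jx_n-Jy_n\rightharpoonup0. \tag{25}$$
This is enough for the usual argument for Halpern's method (*cf.* [24]).

**Proposition 8.1** (Common zeroes)**.** *Let $X$ be separable and reflexive, and normed as above. Let $A_1,\dots,A_N:X\to2^{X^*}$ be maximal monotone with $Z=\bigcap_iA_i^{-1}(0)\ne\emptyset$. Put $R_i=(J+A_i)^{-1}J$ and $T=R_N\cdots R_1$.*

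(i) *Every orbit of $T$ is bounded, and its weak cluster points belong to $Z$.*

(ii) *Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For all $u,x_0\in X$, the sequence*
$$x_{n+1}=J^{-1}\big(\alpha_nJu+(1-\alpha_n)JTx_n\big)$$
*converges in norm to $\overleftarrow P_Zu$.*

*Proof.* Let $p=\overleftarrow P_Zu$; for (i), any $p\in Z$ will do. Let $\{x_n\}$ be bounded, $y_n=R_ix_n$ and $a_n=Jx_n-Jy_n\in A_iy_n$. By (1),
$$D(p,x_n)-D(p,y_n)=D(y_n,x_n)+\langle a_n,y_n-p\rangle,$$
and both terms on the right are nonnegative. If the left side tends to zero, then (25) gives $x_n-y_n\rightharpoonup0$ and $a_n\rightharpoonup0$. Hence also $\langle a_n,y_n\rangle\to0$.

For $b\in A_iv$ we can now pass to the limit in $\langle a_n-b,y_n-v\rangle\ge0$. By maximality, every weak cluster point of $\{y_n\}$ is a zero of $A_i$. Applying this to each factor, we see that
$$D(p,x_n)-D(p,Tx_n)\to0\quad\Longrightarrow\quad\text{all weak cluster points of }\{Tx_n\}\text{ lie in }Z. \tag{26}$$
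Since $D(p,\cdot)$ decreases along orbits, (i) follows.

For (ii), put $s_n=D(p,x_n)$ and $\beta_n=\langle Ju-Jp,x_{n+1}-p\rangle$. The function $\xi\mapsto D(p,J^{-1}\xi)$ is convex, with gradient $J^{-1}\xi-p$. Therefore
$$s_{n+1}\le\alpha_nD(p,u)+(1-\alpha_n)D(p,Tx_n),\qquad s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\beta_n .$$
The first inequality shows that the sequences are bounded. Since $D(Tx_n,x_{n+1})\le\alpha_nD(Tx_n,u)\to0$, we have $x_{n+1}-Tx_n\rightharpoonup0$ by (25).

Take any subsequence with $\liminf(s_{n_k+1}-s_{n_k})\ge0$. By the first inequality, the hypothesis of (26) holds along it. So $\limsup\beta_{n_k}\le0$ by (6). By [22, Lemma 2.6], this subsequence property and the second inequality imply that $s_n\to0$. Thus $x_n\rightharpoonup p$ and $\|x_n\|\to\|p\|$. Local uniform rotundity gives $x_n\to p$. □

**Remark 8.2.** If $A_i$ is the normal cone of a closed and convex set $C_i$, then $R_i=\overleftarrow P_{C_i}$. So Proposition 8.1 solves the convex feasibility problem in every separable reflexive space. By Theorem 4.2, the operator $T$ used here need not be L-BSNE. ◊
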